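# COMPUTING WORST-CASE EXPECTATIONS GIVEN MARGINALS WHEN THE DENSITY CAN BE EVALUATED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how fast a worst-case expectation given two marginals can be computed when one marginal can be sampled and its density and distribution function can also be evaluated. The cost is the Euclidean distance on $[0,1]^d$, $d\ge3$. The first marginal has a density in a Hölder ball of order $s$. The second is known and has finitely many atoms, with no bound on their number. For $s\ge1$ we show that the minimax error of randomized adaptive procedures using $n$ samples and evaluations is $n^{-(s+1)/d+o(1)}$. For $0\le s<1$ we place the exponent between $(s+1)/d$ and $(s+1)/(d-(1-s)/2)$. Hence, for $d\ge4$, the rate $O(n^{-1/2})$ is attainable uniformly over such marginals if and only if $s\ge d/2-1$.

## 1 INTRODUCTION

We consider the smallest expected cost over all dependence structures of two random vectors, and ask what it is worth to know more about their marginals than a simulator reveals. Let $X\sim\mu$ and $Y\sim\nu$ take values in $[0,1]^d$, and let $\Pi(\mu,\nu)$ be the set of their couplings. The quantity of interest is

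$$V=\min\{\mathbb E_\pi\|X-Y\|:\pi\in\Pi(\mu,\nu)\}.\tag{1}$$

Blanchet, He, and Lam (2017) study (1) for general costs. They show that if $\nu$ is fixed and finitely supported, replacing $\mu$ by $n$ samples gives an error of order $n^{-1/2}$. They close by noting that for the cost in (1) the rate can fall to $n^{-1/d}$ when $\nu$ is continuous, and they ask what additional structure or information would help.

In operations research contexts, the most common additional information is a routine that evaluates the density or the distribution function. It permits control variates, importance sampling and adaptive stratification. With density evaluations, the expectation of a given bounded function can be computed at the rate $n^{-s/d-1/2}$ under a density of smoothness $s$ (Bakhvalov 1959). Some nonlinear quantities also become easy. For example, the total variation distance on a finite set can then be estimated at a rate independent of the size of the set (Canonne and Rubinfeld 2014). One might hope that (1) behaves similarly.

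In statistics, (1) is the Wasserstein distance of order 1, and its estimation from samples is well studied. For $d\ge3$ the empirical estimator has error $O(n^{-1/d})$ (Dudley 1969), which is optimal up to a logarithmic factor (Niles-Weed and Rigollet 2022). For densities of smoothness $s$ the corresponding rate is $n^{-(s+1)/(2s+d)}$, up to logarithmic factors (Liang 2019; Niles-Weed and Berthet 2022). The lower bounds for estimating the distance hide local fluctuations of the density behind sampling noise. They do not survive density evaluations.

Our main result determines the exponent when evaluations are allowed. For $s\ge1$, the best error that can be guaranteed uniformly over finitely supported $\nu$ is $n^{-(s+1)/d+o(1)}$. A standard control variate attains it. The contribution is the lower bound, which holds for all randomized adaptive procedures, even if the density is close to uniform and the distribution function and its derivatives are available exactly. For $s<1$ our bounds differ by at most half a dimension.

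The closest work that we know is that of Driemel et al. (2025), who access point sets through orthogonal range counts, the discrete analog of a distribution function. In our normalization, they show that $n$ queries leave an additive error of order $n^{-1-1/d}$, and they nearly attain this if a logarithmic multiplicative error is also tolerated. Neither their lower bound nor Bakhvalov's excludes the rate $n^{-1/2}$ in any dimension. Azarmehr et al. (2025) prove strong lower bounds in a different model, where the metric itself is unknown.

Our proof borrows two ideas from Behnezhad, Roghani, and Rubinstein (2023, 2024) on matchings. One is to hide the levels of a layered graph by occasional random connections. The other is to use recursion to pass the point at which an algorithm starts to find cycles. We also concatenate codes along expanding graphs, in the manner of Alon et al. (1992), and represent quadratic Boolean functions by cuts (Picard and Ratliff 1975).

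We first describe the admissible procedures and an algorithm, and then analyze the rate.

## 2 ALGORITHMIC DESCRIPTION

Let $f$ and $F$ be the density and the distribution function of $\mu$. A *call* is either of the following operations:

- draw an independent sample from $\mu$;
- choose $x\in[0,1]^d$ and obtain $F(x)$ together with all partial derivatives of $F$ that exist at $x$, including $f(x)$.

A *procedure* knows $\nu$, may randomize, and may choose each call in light of earlier answers. Only calls are counted.

For a signed measure $\xi$, put $\|\xi\|_*=\sup\int\varphi\,d\xi$, where $\varphi$ ranges over the 1-Lipschitz functions with $\varphi(0)=0$. Kantorovich duality gives $V=\|\mu-\nu\|_*$ (Villani 2008, Chapter 5). For $s>0$, let $\|\cdot\|_{C^s}$ be the Hölder norm with $\lceil s\rceil-1$ derivatives, and let $\|\cdot\|_{C^0}$ be the supremum norm on continuous functions.

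Our algorithm spends at most $n/2$ evaluations on a piecewise polynomial interpolant $\hat f$ of $f$, of degree $\lceil s\rceil-1$, on a regular grid. For $s=0$ it takes $\hat f=1$. It then draws $n'=\lceil n/2\rceil$ independent uniform points $U_i$ and returns

$$V_n=\|\hat\mu-\nu\|_*,\qquad \hat\mu(dx)=\hat f(x)\,dx+\frac1{n'}\sum_{i=1}^{n'}(f-\hat f)(U_i)\,[U_i](dx).\tag{2}$$

Here and below, $[x]$ is the unit mass at $x$.

## 3 CONVERGENCE ANALYSIS

We work under the following assumptions.

**Assumption 1** We have $d\ge3$, and $\nu$ has finite support in $[0,1]^d$.

**Assumption 2** For a given $s\ge0$, the density of $\mu$ on $[0,1]^d$ satisfies $\|f-1\|_{C^s}\le1/2$.

Define

$$e_n=\sup_\nu\ \inf_{\widehat V}\ \sup_\mu\ \mathbb E|\widehat V-V|,\qquad d_s=d-\frac{(1-s)_+}2,$$

where the suprema are over marginals satisfying the assumptions and the infimum is over procedures making at most $n$ calls.

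**Theorem 1** *Under Assumptions 1 and 2, for every $\epsilon>0$ there is a constant $C=C(d,s,\epsilon)$ such that, for all $n\ge1$,*

$$C^{-1}n^{-(s+1)/d_s-\epsilon}\le e_n\le Cn^{-(s+1)/d}.$$

*The upper bound is attained by (2). In particular, $e_n=n^{-(s+1)/d+o(1)}$ if $s\ge1$. If $d\ge4$, then $e_n=O(n^{-1/2})$ if and only if $s\ge d/2-1$.*

**Remark 1** For $s=0$, sampling alone gives $n^{-1/d}$, and evaluations cannot improve the exponent beyond $1/(d-1/2)$. The marginal $\nu$ in the lower bound depends on $n$. It must, since a fixed finitely supported $\nu$ admits the rate $n^{-1/2}$.

### 3.1 Proof of Theorem 1

The upper bound is a routine dyadic estimate.

**Lemma 1** $\mathbb E|V_n-V|\le Cn^{-(s+1)/d}$.

*Proof.* Interpolation gives $a:=\|f-\hat f\|_\infty\le Cn^{-s/d}$. The measure $\xi=\hat\mu-\mu$ has total variation at most $2a$, and $\mathbb E|\xi(Q)|\le a\sqrt{|Q|/n'}$ for each cube $Q$. Approximate $\varphi$ successively by its values at the lower corners of dyadic cubes of side $2^{-j}$, $j\le j_0$. This gives

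$$\mathbb E|V_n-V|\le\mathbb E\|\xi\|_*\le Ca\Big(2^{-j_0}+n^{-1/2}\sum_{j\le j_0}2^{j(d/2-1)}\Big).$$

Take $2^{j_0}$ of order $n^{1/d}$. □

For the lower bound, we first construct a network whose maximum flow cannot be approximated without reading nearly all of its capacities. We then iterate this network, draw it in the cube, and convert it into a pair of marginals.

#### 3.1.1 Hiding a Message

Let $M$ be large. A quantity is *negligible* if it is $O(M^{-a})$ for every $a$. Distances between laws are in total variation.

A *box* is a random array whose law $\mathbb P_w$ depends on a message $w$. A query reveals one entry, and the *transcript* lists the queries and answers. An *alarm* is a stopping rule for the transcript. Given a reference law $\mathbb P_*$, the *lazy* version of the box answers from a sample of $\mathbb P_*$ until the alarm rings. It then reads $w$ and continues under $\mathbb P_w$, conditioned on its previous answers (arbitrarily, if they are impossible).

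**Lemma 2** *Suppose that for every message and querying strategy, the laws of the transcript up to the alarm under $\mathbb P_w$ and $\mathbb P_*$ are within $\rho$. If an algorithm queries $N$ boxes that are independent given their messages, making them all lazy changes the law of its output by at most $N\rho$.*

*Proof.* Fix the messages and replace the boxes one at a time, treating the others as part of the strategy. After the alarm, the true and lazy boxes use the same conditional law. □

We now define a particular box. Set

$$\ell=\log M,\quad L=4\lceil\ell^6\rceil,\quad\Delta=L^4,\quad\kappa=\lceil\ell^2\rceil,\quad\zeta=\frac1{10L^2},\quad P=\lceil e^{\sqrt\ell}\rceil,\quad g=18\lceil\log_2(4P^4)\rceil.$$

There is a $\kappa\Delta$-regular graph of girth at least $g$ on at most $(\kappa\Delta)^g$ vertices (Erdős and Sachs 1963). Let $H$ be its bipartite double cover, which has $T=M^{o(1)}$ vertices. Decomposing $H$ into perfect matchings, color its edges with $\kappa$ colors so that each color class is $\Delta$-regular.

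A message is a vector $w\in\{\pm1\}^T$, encoded as follows.

1. For each vertex $v$, choose signs $\sigma_v^1,\dots,\sigma_v^\kappa$ uniformly subject to $\prod_i\sigma_v^i=w_v$. Choose independent uniform positions $x_v^i\in\mathbb Z_L$. Write $|x|$ for the cyclic distance from $x$ to 0.
2. The pair $(v,i)$ is an *anchor* if $x_v^i=0$. Its symbol is $\sigma_v^i$ if it is an anchor, and blank otherwise.
3. Each edge is independently *active* with probability $1/2$. An active edge $uv$ of color $i$ is *faithful* with probability $\frac12\mathbf 1\{x_u^i-x_v^i=\pm1\}$, *noisy* with probability $\zeta$, and otherwise neither.
4. A faithful edge has symbol $\sigma_u^i\sigma_v^i$. A noisy edge has an independent uniform sign as its symbol. All other edges are blank.

A query reads one symbol. For an edge, it first reveals whether the edge is active. The alarm rings when a $(P+1)$st query is requested, or when the queried active edges first contain a cycle. In the latter case it rings before the symbol of the closing edge is read. Thus the active edges read before the alarm form a forest.

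Let $\mathbb P_*$ be the law with a uniform message, so that all signs $\sigma_v^i$ are independent. Call $(v,i)$ *far* if $|x_v^i|\ge L/4$. Call it *exposed* if a path of faithful edges of color $i$, possibly of length zero, joins it to an anchor, and the symbols of these edges and of the anchor have all been read.

**Lemma 3** *Under $\mathbb P_*$, given any transcript up to the alarm, the probability that some pair is both far and exposed is negligible, uniformly in the transcript.*

*Proof.* Fix a color. The *type* of a vertex is $t=(x,\sigma)$, and $|t|=|x|$. Write $\bar u$ for the average of a function $u$ over the $2L$ types. Call a nonnegative function *$q$-flat* if it is constant on $\{|t|\ge q\}$.

Adaptivity does not change likelihoods. Given the transcript, the types therefore form a Markov field on the forest of read active edges. Each read vertex symbol contributes a 1-flat factor. Up to a constant, each edge acts by a nonnegative kernel

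$$\mathcal Ku=aGu+(1-a)\bar u,$$

where $G$ is a Markov kernel that moves $x$ to $x\pm1$ with equal probabilities. There are two cases.

- For a symbol $\pm1$, we have $a=1-\eta$ with $\eta=\zeta L/(1+\zeta L)$. The term $aGu$ is the contribution of the event that the edge is faithful.
- For a blank symbol, $a=-1/(L(1-\zeta)-1)\in[-1/10,0]$.

Define $\lambda>0$ by $\cosh\lambda=1+\eta/4$, and put $R=\lceil\ell^5\rceil$, $\Gamma=2L/\eta$ and $\rho_0=2\Gamma e^{-\lambda R}$. Since $\lambda$ has order $\ell^{-3}$, the number $\rho_0$ is negligible. For $1\le q\le L/4-R$, let

$$\psi(t)=\min\Big\{1,\frac{\cosh\lambda(L/2-|t|)}{\cosh\lambda(L/2-q)}\Big\}.$$

Then $G\psi\le(1+\eta/4)\psi$, and $\Gamma\psi\le\rho_0$ on $\{|t|\ge q+R\}$.

*One step along a path.* Suppose that nonnegative functions $p,p^\circ$ and a number $A\ge0$ satisfy

$$|p-A|\le A\Gamma\psi,\qquad p^\circ\le\min\{p,A\Gamma\psi\}.\tag{3}$$

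Let $\chi$ be $q$-flat, with value $\gamma$ on $\{|t|\ge q\}$, and put $u=\chi p$. We claim that (3) also holds for

$$p'=\mathcal Ku,\qquad p^{\circ\prime}=a_+G(\chi p^\circ),\qquad A'=a\gamma A+(1-a)\bar u.$$

At least half of the types have $|t|\ge L/4$, and there $p\ge A/2$. Hence $\bar u\ge\gamma A/4$. Also $u\le2L\bar u$ everywhere. Considering $|t|\ge q$ and $|t|<q$ separately, we find that both $|u-\gamma A|$ and $\chi p^\circ$ are at most

$$\max\{\gamma A\Gamma,\,2L\bar u\}\,\psi=\Gamma\max\{\gamma A,\,\eta\bar u\}\,\psi.$$

Now $p'-A'=aG(u-\gamma A)$ and $p^{\circ\prime}\le p'$. So it suffices that $|a|(1+\eta/4)\max\{\gamma A,\eta\bar u\}\le A'$. If $a=1-\eta$, this follows from $A'\ge\max\{(1-3\eta/4)\gamma A,\eta\bar u\}$. If $a\in[-1/10,0]$, it follows from $A'\ge\max\{0.15\gamma A,\,0.6\bar u\}$. The claim is proved.

*Branches.* A branch is a subtree together with the edge that attaches it to a vertex. Its likelihood is a function of the type of that vertex. We claim that for a branch with $N<2^j$ vertices, $N\le P+1$, the likelihood is within a factor $e^{\pm2\rho_0N}$ of a $(1+jR)$-flat function. We only need $j\le\log_2(P+1)+1$, so that $1+(j+1)R\le L/4$.

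Use induction on $j$. Follow the path that always descends into the largest subtree. Each side branch has fewer than $2^{j-1}$ vertices. Replace these branches by $(1+(j-1)R)$-flat functions, at a total cost of a factor $e^{\pm2\rho_0(N-1)}$. Apply (3) from the bottom of the path, starting with $p=A=1$ and $p^\circ=0$. The resulting function is within a factor $1\pm\rho_0$ of a constant on $\{|t|\ge1+jR\}$, as required.

*Exposure.* Fix a vertex $v$ and a read anchor in the same tree. Replace the branches off the path between them by flat functions, which changes conditional probabilities by a factor at most $e^{4\rho_0(P+1)}$. Apply (3) from the anchor to $v$, starting with $p=A=1$ and $p^\circ=\mathbf 1\{|t|=0\}$. At $v$, the ratio $p^\circ(t)/p(t)$ is the probability that the whole path is faithful, given that $v$ has type $t$. For $|t|\ge L/4$ it is at most $\rho_0/(1-\rho_0)$. Sum over the at most $\kappa(2P)^2$ choices of color, vertex and anchor. □

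**Lemma 4** *(a) The box satisfies the hypothesis of Lemma 2 with a negligible $\rho$.*

*(b) Under $\mathbb P_*$, given the first three queries and answers, the probability that the alarm is caused by a cycle is at most $1/P$.*

*Proof.* (a) Let the *geometry* consist of the positions, the statuses of the edges, and the symbols of the noisy edges. Let $E$ be the event that no far pair is exposed and that every vertex is far in at least two colors. It is determined by the geometry and the transcript. By Lemma 3, $\mathbb P_*(E^c)$ is at most a negligible quantity plus $T(\kappa+1)2^{-\kappa}$, and so is negligible.

Condition on a geometry and a transcript in $E$. The signs are then uniform over all arrays consistent with them. Root every tree in the forest of read active edges, including isolated vertices. For each $v$, choose a color $i$ in which $v$ is far and which differs from the color of the edge to its parent.

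The component of $v$ formed by read faithful edges of color $i$ contains no read anchor. Flipping $\sigma^i$ on this component therefore preserves consistency. The flip changes $w_v$, and otherwise changes $w$ only at descendants of $v$. These flips form a triangular system, so they generate $\{\pm1\}^T$.

Thus $w$ is conditionally uniform. By Bayes' rule, the joint laws of geometry and transcript under $\mathbb P_w$ and $\mathbb P_*$ agree on $E$. Their distance is at most $\mathbb P_*(E^c)$.

(b) A query touches at most two vertices. For the cycle that causes the alarm, consider at each time its longest arc with no touched interior vertex. This arc has length at least $g/6$ after three queries, and length 1 at the alarm. One query reduces the length by a factor at most 3.

So at some time after the third query, there is such an arc with length in $[g/18,g/6)$. Its edges are unqueried and all active. By the girth condition, it is determined by its two touched endpoints. A union bound gives probability at most $P(2P)^2\,2^{-g/18}\le1/P$. □

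#### 3.1.2 A Hard Maximum Flow Problem

All networks are undirected and have two terminals, $o^+$ and $o^-$.

**Proposition 5** *For all large $M$ there is a network with $M$ hidden edges, each joining $o^+$ to another node and having a capacity $z_i\in\{0,1\}$. The remaining capacities are fixed. The number of nodes, the number of edges and the total capacity are at most $M^{1+o(1)}$. Moreover, there are laws $\Lambda_0,\Lambda_1$ for $z$, and numbers $0\le A\le M^{1+o(1)}$ and $B,Q\in[M^{1-o(1)},M]$, with the following properties.*

*(a) Under $\Lambda_b$, the maximum flow is within $M^{2/3}$ of $A+Bb$, except with negligible probability.*

*(b) For any strategy reading at most $Q$ coordinates of $z$, the laws of the transcript under $\Lambda_0$ and $\Lambda_1$ are at negligible distance.*

*Proof.* Represent each symbol by two bits, indicating whether it is $+1$ and whether it is $-1$. Identify the bits $1,0$ with the message values $+1,-1$. A box then maps $T$ bits to $T'=T\kappa(\Delta+2)$ bits.

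Let $J=\lceil\ell^{2/3}\rceil$, and let $N_0$ be the largest multiple of $T$ with $2N_0(T'/T)^J\le M$. Then $N_0=M^{1-o(1)}$. Put $Q=\lfloor N_0/(32T'^4)\rfloor$.

We use $J$ layers of boxes. All $N_0$ message bits of layer 1 equal $b$. The output bits of layer $j$, after a fixed permutation, are the message bits of layer $j+1$. The vector $z$ consists of the output bits of layer $J$ and their complements, padded with zeros. Its law is $\Lambda_b$.

The bits passed between two consecutive layers form the edges of a bipartite multigraph on their boxes. We choose the permutations so that

$$\text{every set of }u\text{ boxes, }1\le u\le2Q,\text{ spans fewer than }2u\text{ edges.}\tag{4}$$

This is possible. For a random permutation of $N\ge N_0$ bits, the probability of failure at a given $u$ is at most

$$\binom Nu\binom{uT'}{2u}\Big(\frac{uT'}N\Big)^{2u}\le\Big(\frac{e^3T'^4u}{4N}\Big)^u\le3^{-u},$$

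and these bounds sum to less than 1.

*Proof of (b).* Make the boxes lazy, one layer at a time, starting from layer $J$. By Lemmas 2 and 4(a), the total error is negligible. Let $m_j$ be the number of alarms in layer $j$, so that $m_J\le Q$. For $j<J$, layer $j$ is queried only when a box in layer $j+1$ reads its message.

Suppose $m_{j+1}\le Q$. By (4), at most $m_{j+1}$ boxes of layer $j$ receive four or more queries. Indeed, if $m_{j+1}\ge1$, any $m_{j+1}$ such boxes would violate (4) together with the boxes that query them. Hence $m_j\le m_{j+1}\le Q$ for all $j$.

Applying (4) again, at most $4m_{j+1}/P$ boxes receive more than $P$ queries. Together with Lemma 4(b), this gives

$$\mathbb Em_j\le\frac5P\,\mathbb Em_{j+1}.$$

The bit $b$ is read only if $m_1\ge1$. This has probability at most $Q(5/P)^{J-1}$, which is negligible.

*Proof of (a).* We construct a function of Boolean variables that is minimized by decoding all the layers. Variables come in pairs $y,\bar y$, and each pair has complementary *correct* values. Stage 0 has a pair for each output bit of layer $J$. Each layer, from $J$ down to 1, then contributes a sign stage and a product stage.

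The energy $E_t$ of stage $t\ge1$ is a sum of terms $c|y-y'|$. Here the *control* $c$ is a variable of stage $t-1$, while $y,y'$ are variables of stage $t$ or constants.

A *sign stage* has variables $y_{v,i,\pm}$ with correct values $\mathbf 1\{\sigma_v^i=\pm1\}$. For an edge $uv$ of color $i$ and a sign $\varepsilon$, let $c$ be the variable stating that the symbol of $uv$ is $\varepsilon$. We include

$$c\sum_{\tau=\pm}|y_{u,i,\tau}-y_{v,i,\varepsilon\tau}|.$$

If $c$ states that the symbol of $(v,i)$ is $\varepsilon$, we include $2\Delta$ copies of $c\,(|y_{v,i,\varepsilon}-1|+|y_{v,i,-\varepsilon}-0|)$.

By Chernoff's bound, except with negligible probability, the following holds for every $(v,i)$ in every box. There are at most $L^2/8$ incident noisy edges of color $i$. The number of faithful edges of color $i$ to each of the two adjacent positions is within a factor $1\pm1/(2L)$ of $L^3/4$. Assume this event.

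On each faithful edge between $|x|=a-1$ and $|x|=a$, send the flow $1-2(a-1)/L\in(0,1]$ outward. Each non-anchor then has net inflow at least

$$\frac{L^3}4\Big(\frac2L-\frac1L\Big)=\frac{L^2}4.$$

Suppose the controls are correct. Fix a color, and let $U$ be the set of vertices at which $y_{v,i,\sigma_v^i}$ is wrong. Relative to the correct assignment, the faithful edges add the number of such edges leaving $U$, which is at least the net inflow into $U$. Each anchor in $U$ adds $2\Delta$. Noisy edges subtract at most the sum of the noisy degrees in $U$. The total increase is therefore at least $|U|$. The same argument applies to the variables $y_{v,i,-\sigma_v^i}$.

At the correct assignment, the energy is twice the number of noisy edges whose symbol differs from $\sigma_u^i\sigma_v^i$.

A *product stage* has variables $p_{v,i,\pm}$ indicating the value of $\sigma_v^1\cdots\sigma_v^i$, with constants $p_{v,0,+}=1$ and $p_{v,0,-}=0$. Its energy is

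$$\sum_{v,i}\ \sum_{\varepsilon,\tau=\pm}y_{v,i,\varepsilon}\,|p_{v,i,\tau}-p_{v,i-1,\varepsilon\tau}|.$$

With correct controls, a vertex contributes 0 if its $2\kappa$ variables are correct, and at least 1 otherwise. The pairs $p_{v,\kappa,\pm}$ represent the message bits, and serve as controls for the next stage.

Let $u_t$ be the number of wrong variables in stage $t$, let $E_t^*$ be the energy when all variables are correct, and put $\Theta=4\Delta$. We have shown that $E_t\ge E_t^*+u_t/\Theta$ when the controls are correct. Each variable controls at most $\Theta$ terms.

Replace each term $c|y-y'|$ by

$$\min_{a,a'\in\{0,1\}}\big\{|y-a|+|y'-a|+|y-a'|+|y'-a'|-2\bar ca+2(1-c)a'\big\},\tag{5}$$

and call the resulting energy $\widetilde E_t$. Expression (5) equals $2|y-y'|$ for $(c,\bar c)=(1,0)$, and equals 0 for $(c,\bar c)=(0,1)$. Flipping $c$ or $\bar c$ changes it by at most 2. Hence, for arbitrary controls,

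$$\widetilde E_t\ge2E_t^*+2u_t/\Theta-4\Theta u_{t-1},\tag{6}$$

with equality if all variables are correct.

For stage 0, the correct values of the variables $y_i$ are the unpadded coordinates $z_i$. Put

$$\widetilde E_0=\sum_i\big(z_i(1-y_i)+y_i/2\big).$$

This equals a constant plus $u_0/2$, because $z$ lists each bit with its complement. Finally, with $\alpha=1/(2\Theta^2)$, define

$$\mathcal E=\sum_{t=0}^{2J}\alpha^t\widetilde E_t+\alpha^{2J+1}\sum_{\text{message bits of layer 1}}p_{v,\kappa,+}.$$

By (6), the correct assignment minimizes $\mathcal E$. The minimum is a constant plus $2\sum_{t\ge1}\alpha^tE_t^*+Bb$, where $B=\alpha^{2J+1}N_0=M^{1-o(1)}$. The middle term is a sum of at most $M$ independent variables in $[0,4]$ whose laws do not depend on $b$. By Hoeffding's inequality, it is within $M^{2/3}$ of its mean except with negligible probability.

For Boolean variables, $-2ca=|c-a|-c-a$. So, with the auxiliary variables of (5) included, $\mathcal E$ is a nonnegative combination of terms $|y-y'|$ plus an affine function. Give $o^+$ the value 1 and $o^-$ the value 0, and represent linear terms by edges to the terminals. Up to a constant independent of $z$, $\mathcal E$ is then the cut function of a network of the stated size. The term $z_i(1-y_i)$ is a hidden edge, and padded coordinates are edges to new nodes.

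The max-flow min-cut theorem gives (a). An extra edge of capacity $M^{2/3}$ between the terminals ensures $A\ge0$. □

#### 3.1.3 From Networks to Marginals

Fix an integer $h\ge1$. For a large even integer $K$, set

$$r=\lceil K^{(1-s)_+/2}\rceil,\qquad M=\lfloor K^d/r\rfloor.$$

From now on, constants $C$ depend on $d$ and $s$ but **not on $h$**. All statements hold for $K$ sufficiently large in terms of $d$, $s$ and $h$.

Start with a bit $b$ at level $h$. Independently expand each bit $b'$ at level $k\ge1$ into $M$ bits at level $k-1$, using $\Lambda_{b'}$. Let $z\in\{0,1\}^{M^h}$ now denote the bits at level 0.

We attach a network to each bit. At level 0 it is a single edge whose capacity is that bit. Put $A_0=0$ and $A_k=MA_{k-1}+B^{k-1}A$. At level $k$, modify the network of Proposition 5 as follows.

- Multiply the fixed capacities by $B^{k-1}$.
- Replace the $i$th hidden edge $o^+v_i$ by a chain of $r$ identical copies of the network of the $i$th child bit.
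- Add an edge $v_io^-$ of capacity $A_{k-1}$.

Write $\mathrm{fl}(z)$ for the maximum flow at level $h$. By induction, for every $z$, the maximum flow and fixed capacities at level $k$, as well as $A_k+B^k$, are at most $M^{k+o(1)}\le M^{k+1}$.

**Lemma 6** *Except with negligible probability, $|\mathrm{fl}(z)-A_h-B^hb|\le B^h/4$. For a strategy reading at most $K^{d_sh-1}$ coordinates of $z$, the laws of the transcript for $b=0$ and $b=1$ are at negligible distance.*

*Proof.* A chain acts as an edge whose capacity is the maximum flow of one copy. Every cut contains exactly one of $o^+v_i$ and $v_io^-$, so the offsets $A_{k-1}$ add $MA_{k-1}$ to every cut. Suppose Proposition 5(a) holds at all expansions. The error $\mathrm{err}_k$ at level $k$ then satisfies

$$\mathrm{err}_k\le M\,\mathrm{err}_{k-1}+B^{k-1}M^{2/3}.$$

Hence $\mathrm{err}_h\le hM^{h-1/3}\le B^h/4$.

For the second claim, regard each expansion as a box with reference law $\Lambda_0$ and an alarm at the $(Q+1)$st query. Make these boxes lazy by Lemma 2 and Proposition 5(b). Reading $b$ now takes at least $Q^h=K^{d_sh-o(1)}$ queries. □

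We next draw the network in $[0,1]^d$. Put

$$I=4K^{2d},\qquad S_k=(3K)^{k-h},\qquad\delta_k=S_{k-1}/I.$$

A copy at level $k$ occupies a closed cube of side $S_k$. Its terminals are the centers of the two faces orthogonal to the first axis. Its own edges, called *edges of level $k$*, join neighboring points of the lattice of mesh $\delta_k$ based at a corner of the cube.

At level 0, join the terminals by a straight lattice path. Its edges have capacity 1, except for one central edge, whose capacity is the bit $z_i$. Add the translates of this edge by $\delta_0\omega$ for all nonzero $\omega\in\{0\}\times\{0,1\}^{d-1}$, attached to nothing else. A translate has capacity $z_i$ if $\sum_j\omega_j$ is even, and $1-z_i$ otherwise. We call these $2^{d-1}$ parallel edges *variable*. Exactly half of them have capacity 1.

At level $k\ge1$, divide the cube into $K^d$ equal cubes. Place the $Mr\le K^d$ child copies in their central subcubes of side $S_{k-1}$. On each side of a child, in the first coordinate, lies an open slab of width $S_{k-1}$ that meets no child.

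Give each terminal, of the copy or of a child, a node of its own. Join it by an edge of capacity $M^{k+1}$ to the node with which it was identified. Outside the children there are now $K^{d+o(1)}<I/4$ nodes and edges. We draw them as follows, measuring coordinates in units of $\delta_k$.

1. Assign to each node a distinct lattice hyperplane $\{x_1=\text{const}\}$ inside one of the slabs. For a terminal, use the adjacent slab. The *sheet* of the node is the set of lattice points of this hyperplane in the open cube.
2. Join each terminal to its sheet by a lattice path parallel to the first axis.
3. Draw the $j$th edge as a lattice path between the two relevant sheets, on the line $(x_2,\dots,x_d)=(2j,2,\dots,2)$. Each step has the capacity of that edge.
4. Delete from each sheet the points at which one of these paths passes through without ending.
5. Give capacity $M^{k+1}$ to all lattice edges within a sheet and on the paths of step 2.

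The paths are disjoint and meet the children only at terminals. (Since $K$ is even, the axis of the copy differs from the axes of its children.) The deleted points have $x_2,\dots,x_d$ all even, so the sheets remain connected because $d\ge3$. A cut gains nothing by using an edge of capacity $M^{k+1}$, so the maximum flow is unchanged. We record two further properties:

- **(G1)** All nodes in a cube of level $k$, other than its terminals, are at distance at least $\delta_k$ from its boundary.
- **(G2)** No edge of level $k$ has both endpoints in the cube of one child.

Let $c_e$ be the capacity of an edge $e=uv$ of the drawing. If $e$ is variable, let $\omega_e$ be the unit mass at its midpoint. Otherwise, if $e$ has level $k$, let $\omega_e$ be the uniform distribution on a $(d-1)$-dimensional cube of diameter $\delta_{k-1}/2$, centered at the midpoint and orthogonal to $e$. In both cases $\|x-u\|=\|x-v\|$ on the support of $\omega_e$. Define

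$$\xi_z=\sum_{e=uv}c_e\big(2\omega_e-[u]-[v]\big)+\Phi\big([o^+]-[o^-]\big),\qquad\Phi=A_h+\tfrac34B^h,$$

$$W=\sum_{e=uv}2c_e\int\|x-u\|\,\omega_e(dx),\qquad D=\tfrac12r^h\delta_{-1}.$$

The measure $\xi_z$ has total mass zero, and $W$ does not depend on $z$. Every node has nonpositive mass under $\xi_z$, since the edge at $o^+$ has capacity $M^{h+1}\ge\Phi$.

**Lemma 7** *If $\mathrm{fl}(z)\ge\Phi$, then $\|\xi_z\|_*\le W$. For every $z$, we have $\|\xi_z\|_*\ge W+D(\Phi-\mathrm{fl}(z))$.*

*Proof.* Take a flow of value $\Phi$. If it sends $\phi_e\in[-c_e,c_e]$ from $u$ to $v$, transport $(c_e+\phi_e)\omega_e$ to $v$ and $(c_e-\phi_e)\omega_e$ to $u$. By flow conservation, this moves the positive part of $\xi_z$ onto its negative part. The cost is $W$, which proves the first claim.

For the second claim, we define potentials $\beta$ on the nodes, starting from $\beta_{o^+}=D$ and $\beta_{o^-}=0$. In a copy whose terminals have received values, take a minimum cut, treating each chain as one edge. Give each node the value of the terminal on its side, interpolate linearly along each chain, and recurse. In the drawing, $\beta$ is constant on each sheet and on its path from step 2, and it jumps at most once on each path from step 3. At level 0 it jumps across the central edge, and the detached nodes take the value of one fixed terminal. By induction,

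$$\sum_{e=uv}c_e|\beta_u-\beta_v|=D\,\mathrm{fl}(z).\tag{7}$$

Within a cube of level $j$, the values of $\beta$ differ by at most $Dr^{j-h}\le\delta_{j-1}/2$.

Put $\varphi(x)=\min_y(\|x-y\|+\beta_y)$, where $y$ ranges over the nodes. This function is 1-Lipschitz, and $\varphi(y)\le\beta_y$. We claim that on the support of $\omega_e$ the minimum is attained at an endpoint of $e=uv$.

Let $e$ have level $k$ and midpoint $x_e$, and let $y\notin\{u,v\}$ be a node. Let $j\ge k$ be the level of the smallest cube that contains both $y$ and the copy to which $e$ belongs. We check that

$$\|x_e-y\|\ge\delta_k/2+\delta_{j-1}.\tag{8}$$

- If $j>k$, then $y$ is at distance at least $\delta_j$ from the child cube containing $e$, which suffices.
- If $j=k$ and $y$ is on the lattice of level $k$, then $\|x_e-y\|\ge\sqrt5\,\delta_k/2$, which also suffices.
- Otherwise $y$ is a nonterminal node inside a child. By (G2), $x_e$ is at distance at least $\delta_k/2$ from that child. By (G1), $y$ lies at depth at least $\delta_{k-1}$ inside it.

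A point $x$ in the support of $\omega_e$ is within $\delta_{k-1}/4$ of $x_e$. So (8) gives

$$\|x-y\|-\|x-u\|\ge\delta_{j-1}/2\ge|\beta_y-\beta_u|,$$

and the claim follows. Since nodes have nonpositive mass, (7) now yields

$$\int\varphi\,d\xi_z\ge W+\sum_{e=uv}c_e\big(2\min\{\beta_u,\beta_v\}-\beta_u-\beta_v\big)+\Phi D=W+D(\Phi-\mathrm{fl}(z)).\qquad\square$$

It remains to smooth $\xi_z$ and check that a call reveals at most one bit.

*Proof of Theorem 1.* Lemma 1 gives the upper bound. For the lower bound, the construction gives

$$\delta_{k-1}\ge K^{k-h-C},\qquad DB^h\ge K^{(d-1)h-C},\qquad\sum_{e\text{ of level }k}c_e\le K^{dh+C}r^{-k}.\tag{9}$$

The last estimate holds because there are at most $K^{d(h-k)}$ copies at level $k$. Each has at most $K^C$ edges of its own, of capacity at most $M^{k+1}\le K^{d(k+1)}r^{-k}$.

*Smoothing.* Let $\tau_k=r^kK^{-h-C_1}$. For each nonvariable edge of level $k$, thicken $\omega_e$ to the uniform distribution on a slab of thickness $\tau_k$. For each variable edge, convolve $2\omega_e-[u]-[v]$ with a fixed smooth probability density, rescaled to be supported in a ball of radius $\tau_0$. Call the result $\tilde\xi_z$. By (9), a sufficiently large $C_1=C_1(d,s)$ ensures that $\tau_k\le\delta_{k-1}/8$ and

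$$\|\tilde\xi_z-\xi_z\|_*\le4(h+1)K^{(d-1)h+C-C_1}\le DB^h/16.\tag{10}$$

The slabs of any one level are disjoint. At level $k$, their contribution to the density of $\tilde\xi_z$ is at most

$$\frac{CM^{k+1}}{\delta_{k-1}^{d-1}\tau_k}\le K^{dh+C}(K/r^2)^k\le K^{(d+s)h+C}.$$

The last step uses $K/r^2\le K^s$, which is the reason for our choice of $r$. The smooth bumps have disjoint supports and $C^s$ norms at most $C\tau_0^{-d-s}\le K^{(d+s)h+C}$.

Take $\theta=K^{-(d+s)h-C_2}$ with $C_2=C_2(d,s)$ large. Let $\mathbf 0$ be the all-zero value of $z$, and define

$$\mu_z=\mathrm{Leb}+\theta(\tilde\xi_z-\tilde\xi_{\mathbf 0}),\qquad\nu'=\mathrm{Leb}-\theta\tilde\xi_{\mathbf 0},$$

where $\mathrm{Leb}$ is the uniform distribution on $[0,1]^d$. The difference $\tilde\xi_z-\tilde\xi_{\mathbf 0}$ consists only of smooth bumps, so $\mu_z$ satisfies Assumption 2. The positive part of $\theta\tilde\xi_{\mathbf 0}$ has density at most 1, so $\nu'$ is a probability measure.

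Choose a finitely supported $\nu$ with $\|\nu-\nu'\|_*\le\theta DB^h/16$. It does not depend on $z$. Since $\mu_z-\nu'=\theta\tilde\xi_z$, Lemmas 6 and 7 and (10) show that, except with negligible probability,

$$V\le\theta\big(W+\tfrac18DB^h\big)\ \text{ if }b=1,\qquad V\ge\theta\big(W+\tfrac38DB^h\big)\ \text{ if }b=0.\tag{11}$$

*Simulating calls.* In a cube of level 0 with bit $z_i$, the measure $\mu_z-\mathrm{Leb}$ is $\theta z_i$ times the convolution of the bump with a translate of

$$\big(2[\delta_0/2]-[0]-[\delta_0]\big)\otimes\big([0]-[\delta_0]\big)^{\otimes(d-1)}.\tag{12}$$

Each one-dimensional factor has mass zero. The distribution function of this perturbation is therefore supported in the interior of that cube. Every point thus has a neighborhood on which $F$ depends on at most one bit of $z$, and one bit answers any evaluation.

To sample $\mu_z$, draw a uniform point. If it lies in a cube of level 0, read the bit of that cube and resample from $\mu_z$ conditioned on the cube. This is exact, because the $\mu_z$-mass of the cube equals its volume.

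*Conclusion.* By Lemma 6, a procedure making $n\le K^{d_sh-1}$ calls guesses a uniform bit $b$ correctly with probability at most $1/2+o(1)$. By (11), its error is at least $\theta DB^h/8$ with probability at least $1/2-o(1)$. Hence

$$e_n\ge\theta DB^h/32\ge K^{-(s+1)h-C}.$$

Given a large $n$, take the smallest even $K$ with $K^{d_sh-1}\ge n$. We obtain

$$e_n\ge c_h\,n^{-((s+1)h+C)/(d_sh-1)}$$

for some $c_h>0$. Since $C$ does not depend on $h$, the exponent is within $\epsilon$ of $(s+1)/d_s$ for large $h$. Small $n$ are covered because $e_n$ is nonincreasing.

Finally, let $d\ge4$. If $s\ge d/2-1$, the upper bound is $O(n^{-1/2})$. If $s<d/2-1$, then $(s+1)/d_s<1/2$. For $s\ge1$ this is immediate, and for $s<1$ it is equivalent to $3s<2d-5$, which holds. □

## 4 ADDITIONAL DISCUSSION AND EXTENSIONS

The lower bound covers other information that a modeler may have. The probability of an axis-parallel box costs $2^d$ evaluations of $F$. The modeler may also run the coordinatewise inverse-transform simulator of $\mu$ at chosen inputs, as in quasi-Monte Carlo. By (12), the first $d-1$ coordinates under $\mu_z$ are uniform. The conditional quantile function of the last coordinate is the identity outside the cubes of level 0, and depends on one bit inside each. Such a call therefore reveals at most one bit, and Theorem 1 is unchanged.

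Several questions remain open. We have not determined the exponent for $s<1$. The loss of $(1-s)/2$ dimensions comes from the $r$ identical copies in each chain, which carry no new information but keep the slab densities bounded. We do not know whether an algorithm can exploit this. We have not removed the factor $n^{o(1)}$, and our construction takes effect only for very large $n$. Finally, our $\nu$ is irregular and depends on $n$. The optimal rate when $\nu$ is uniform, as in the closing example of Blanchet, He, and Lam (2017), is not settled by this argument.

## REFERENCES

Alon, N., J. Bruck, J. Naor, M. Naor, and R. M. Roth. 1992. "Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs". *IEEE Transactions on Information Theory* 38 (2): 509–516.

Azarmehr, A., S. Behnezhad, M. Roghani, and A. Rubinstein. 2025. "Tight pair query lower bounds for matching and earth mover's distance". *arXiv preprint arXiv:2510.16351*.

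Bakhvalov, N. S. 1959. "On the approximate calculation of multiple integrals". English translation in *Journal of Complexity* 31 (4): 502–516, 2015.

Behnezhad, S., M. Roghani, and A. Rubinstein. 2023. "Local computation algorithms for maximum matching: New lower bounds". *arXiv preprint arXiv:2311.09359*.

Behnezhad, S., M. Roghani, and A. Rubinstein. 2024. "Approximating maximum matching requires almost quadratic time". In *Proceedings of the 56th ACM Symposium on Theory of Computing*.

Blanchet, J., F. He, and H. Lam. 2017. "Computing worst-case expectations given marginals via simulation". In *Proceedings of the 2017 Winter Simulation Conference*.

Canonne, C., and R. Rubinfeld. 2014. "Testing probability distributions underlying aggregated data". In *Proceedings of the 41st International Colloquium on Automata, Languages, and Programming*.

Driemel, A., M. Monemizadeh, E. Oh, F. Staals, and D. P. Woodruff. 2025. "Range counting oracles for geometric problems". *arXiv preprint arXiv:2504.15292*.

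Dudley, R. M. 1969. "The speed of mean Glivenko–Cantelli convergence". *The Annals of Mathematical Statistics* 40 (1): 40–50.

Erdős, P., and H. Sachs. 1963. "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl". *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg* 12: 251–257.

Liang, T. 2019. "On the minimax optimality of estimating the Wasserstein metric". *arXiv preprint arXiv:1908.10324*.

Niles-Weed, J., and Q. Berthet. 2022. "Minimax estimation of smooth densities in Wasserstein distance". *The Annals of Statistics* 50 (3): 1519–1540.

Niles-Weed, J., and P. Rigollet. 2022. "Estimation of Wasserstein distances in the spiked transport model". *Bernoulli* 28 (4): 2663–2688.

Picard, J.-C., and H. D. Ratliff. 1975. "Minimum cuts and related problems". *Networks* 5 (4): 357–370.

Villani, C. 2008. *Optimal transport: old and new*. Springer.
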